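# A Θ(T^{1/3}) Bound on the Loss from Replacing Set-up Costs by a Minimum Order Quantity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated lot sizing model of Okhrin and Richter, a minimum order quantity takes the place of the set-up cost and only inventory is minimized. We determine how good the resulting plans can be for a single item with constant capacity, constant set-up and holding costs, and no backlogging. Even if the minimum order quantity is chosen with full knowledge of demand and costs, the plan can cost $(0.70-o(1))T^{1/3}$ times the optimum over $T$ periods. Conversely, a factor of $(0.77+o(1))T^{1/3}$ can always be achieved. If the minimum order quantity may differ between $k$ seasons, the worst-case factor is $\Theta((T/k)^{1/3})$. If the demands do not exceed the capacity and come in random order, a suitable choice keeps the ratio of expected costs below 6. Finally, when the capacity does not bind, raising the minimum order quantity can raise the smallest number of set-ups in an inventory-minimal plan from $n$ to $(3n-1)/2$, but no further.

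**Keywords:** production planning; capacitated lot sizing problem; minimum order quantities; set-up costs; worst-case analysis; lower bounds

## 1 Introduction

This paper asks how well a minimum order quantity (MOQ) can replace a set-up cost. Set-up costs are hard to estimate, so planners often forbid lots below some size $L$ and then minimize inventory. Okhrin and Richter (2010) motivate their model in this way and give an $O(T^3)$ algorithm for it. Their plans are optimal for the substitute objective, but the firm still pays for its set-ups. We measure how close these plans come to the true optimum when $L$ is tuned as well as possible.

The model with set-up costs goes back to Wagner and Whitin (1958). With constant capacity it is polynomially solvable (Florian and Klein, 1971; van Hoesel and Wagelmans, 1996). Simplified planning rules for the uncapacitated version have long been judged by their worst case. Axsäter (1982) and Bitran et al. (1984) showed that some classical rules are arbitrarily bad, while others stay within a constant factor. Van den Heuvel and Wagelmans (2010) proved a lower bound of 2 for a general class of on-line rules. These results do not cover the MOQ model, which optimizes over the whole horizon.

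Work on the deterministic MOQ model has concentrated on solving it. Anderson and Cheah (1993) proposed a multi-item heuristic, and Constantino (1998) studied the polyhedra. Exact algorithms for more general costs or bounds are due to Hellion et al. (2012), Park and Klabjan (2015), Mehiri et al. (2026) and Papadopoulos (2026). We know of no worst-case bound on the loss caused by the substitution itself. No faster algorithm can reduce this loss.

We obtain three groups of results. First, we construct instances on which every MOQ loses a factor of order $T^{1/3}$, and we prove an upper bound whose leading constant is less than 9 per cent larger. Secondly, we show how the loss depends on capacity utilization, on seasonal revision of the MOQ and on the order of the demands. Thirdly, for non-binding capacity, we find exactly how much a larger MOQ can increase the number of set-ups. Section 2 states the problem, and Section 3 collects properties of inventory-minimal plans. Section 4 gives the main bounds, Section 5 refines them, and Section 6 treats the number of set-ups. Section 7 concludes, and the Appendix contains the proofs.

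## 2 Problem Formulation and Solvability

An instance consists of demands $d_1,\dots,d_T\ge 0$, a capacity $U>0$ and a set-up cost $K>0$. The unit holding cost is scaled to one. We write $D_j=d_1+\dots+d_j$ and $D=D_T$, and we assume $D>0$ and $D_j\le jU$ for all $j$. A *plan* $X$ satisfies

$$I_j=I_{j-1}+X_j-d_j,\qquad 0\le X_j\le U,\qquad I_j\ge 0,\qquad I_0=I_T=0 .$$

Its cumulative production is $P_j=D_j+I_j$. It has $n(X)=|\{j:X_j>0\}|$ set-ups and total inventory $H(X)=\sum_j I_j$, so its true cost is

$$C(X)=K\,n(X)+H(X).\tag{1}$$

We fix a plan $X^*$ that minimizes (1) and put $C^*=C(X^*)$, $N=n(X^*)$ and $H^*=H(X^*)$.

For an MOQ $L>0$, the problem of Okhrin and Richter is

$$\min\{H(X)\;:\;X\text{ is a plan with }X_j\in\{0\}\cup[L,U]\text{ for all }j\}.\tag{2}$$

An optimal solution of (2) will be called an *$L$-plan*. The *loss* of an instance is the infimum of $C(X)/C^*$ over all $L>0$ and all $L$-plans $X$. Let $R(T)$ be the supremum of the loss over instances with $T$ periods.

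Ties in (2) do not affect our bounds on the loss. The lower bounds hold for every $L$-plan, and each upper bound provides an $L$ for which every $L$-plan meets it.

Because of the capacity and the condition $I_T=0$, problem (2) can be unsolvable even for small $L$. Okhrin and Richter give general solvability conditions. We need only the following statement, in which

$$\kappa=\lceil D/U\rceil\le N,\qquad L_0=\min\{U/2,\;D-D_{\kappa-1}\}.$$

**Lemma 1 (solvability).** *We have $L_0>0$, and problem (2) is solvable for $0<L\le L_0$. Every $L_0$-plan has at most $2\kappa$ set-ups.*

## 3 Properties of Inventory-Minimal Plans

Without an MOQ, inventory is minimized by the *latest plan* $X^\circ$, given by

$$P^\circ_T=D,\qquad P^\circ_{j-1}=\max\{D_{j-1},\,P^\circ_j-U\}.$$

Every plan satisfies $P_j\ge P_j^\circ$ for all $j$, so $H(X^\circ)\le H^*$. If no demand exceeds $U$, then $X^\circ_j=d_j$. For an interval $J$ of periods we write $X^\circ(J)=\sum_{j\in J}X_j^\circ$.

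An $L$-plan never runs far ahead of the latest plan. The proof uses the postponement of production, as Okhrin and Richter do for their triple solutions.

**Lemma 2 (surplus).** *Every $L$-plan $X$ satisfies $P_j<P^\circ_j+2L$ for all $j$. Consequently:*

*a) $H(X)\le H(X^\circ)+2L(T-1)$.*

*b) An interval $J$ contains at most $2+X^\circ(J)/L$ set-ups of $X$, and at most $X^\circ(J)/L$ if it ends with period $T$.*

A *cycle* of $X^*$ starts with a set-up and ends just before the next one, or in period $T$. For a given cycle and $r=0,1,\dots$, let $g_r$ be the stock of $X^*$ at the end of its $(r+1)$-th period, with $g_r=0$ if the cycle is shorter. Let $G_r$ be the sum of $g_r$ over all cycles. Then $\sum_r G_r=H^*$.

**Lemma 3 (lot numbers).** *An $L$-plan has at most one set-up before the first cycle. For every integer $r\ge0$, it has at most $r+3+g_r/L$ set-ups in a cycle.*

The parameter $r$ is chosen by means of the next lemma.

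**Lemma 4 (choice of $r$).** *Let $\alpha,\beta>0$, and let $G_0,G_1,\dots$ be any non-negative numbers with sum at most $H^*$. Then some integer $r\ge0$ satisfies*

$$\alpha r+2\sqrt{\beta G_r}\le(12\alpha\beta H^*)^{1/3}.$$

## 4 The Worst-Case Loss

Let $z=\pi^2/6-1$ and $m=\lfloor(6T/z)^{1/3}\rfloor$. For large $T$, consider the $T$-period instance

$$d=(1,\,0,\dots,0,\;m,\,m-1,\dots,2,\,1),\qquad K=m^3/6,\qquad U=D.\tag{3}$$

Two set-ups serve this instance cheaply. Under (2), however, a large MOQ leaves stock idle during the long pause, while a small MOQ splits the final demands into many lots. The declining demands are chosen so that these two effects add up to a high cost for every $L$.

**Theorem 1 (lower bound).** *The loss of instance (3), and hence $R(T)$, is at least*

$$(1-o(1))\left(\frac{4T}{3(\pi^2-6)}\right)^{1/3}.$$

No instance is much worse, whatever its capacity. Let $u=D/(TU)$ denote the capacity utilization.

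**Theorem 2 (upper bound).**

*a) The loss of every instance is at most*

$$4+\left(\frac{32\,T}{9N}\right)^{1/3}\le\;4+\left(\frac{32}{9u}\right)^{1/3}.$$

*b) $R(T)\le(4T/9)^{1/3}+O(T^{1/4})$.*

**Corollary of Theorems 1 and 2.** *For all sufficiently large $T$,*

$$0.70\,T^{1/3}\le R(T)\le0.77\,T^{1/3}.$$

The two leading constants are $0.701\ldots$ and $0.763\ldots$. The MOQ in Theorem 2 is derived from $K$ and $X^*$, so the theorem describes what ideal tuning achieves.

## 5 Seasons, Utilization and Random Order

A planner might try to avoid the loss by revising the MOQ from time to time. Let the planner divide the horizon into at most $k$ intervals, called *seasons*, and choose an MOQ for each. A value above $U$ forbids production in that season. Inventory is then minimized over the whole horizon. Let $R_k(T)$ be the worst-case loss under the best choice of seasons and values.

For integers $r,B\ge1$, put $K=2r^2$ and $U=4r$, and repeat the following block of demands $B$ times:

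$$(\underbrace{0,\dots,0}_{2r^3},\;1,\;\underbrace{0,\dots,0}_{2r^3},\;\underbrace{4,\dots,4}_{r}).\tag{4}$$

**Theorem 3 (seasons and utilization).**

*a) With $k\le B$ seasons, the loss of instance (4) is at least $\frac r3\cdot\frac{B-k+1}{B}$. With a single MOQ it is at least $(162u)^{-1/3}$, for every $B$.*

*b) $R_k(T)=\Theta\big((T/k)^{1/3}\big)$, uniformly for $1\le k\le T$.*

Thus the loss persists under periodic demand over arbitrarily long horizons. Moreover, the order $u^{-1/3}$ in Theorem 2a cannot be improved as $u\to0$.

Both constructions depend on the order of the demands. The next result shows that the demand values alone cannot cause a large loss. For $T\ge2$, let $M$ be the unique positive solution of

$$M(T-1)=2K\sum_{j=1}^T\min\{1,d_j/M\}.\tag{5}$$

**Theorem 4 (random order).** *Let $T\ge2$ and $d_j\le U$ for all $j$. Let $\mathbb E\,C^*$ be the mean optimal cost when the demands are arranged in uniformly random order. Then, for every order, each $L$-plan $X$ with $L=\min\{M/3,L_0\}$ satisfies*

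$$C(X)\le\tfrac{52}{9}\,\mathbb E\,C^*.$$

Conditioning on the multiset of demands extends the result to independent, identically distributed demands with any distribution on $[0,U]$. The expected cost of the MOQ plan is then at most $52/9<6$ times the expected optimum.

## 6 The Number of Set-ups

Raising the set-up cost never increases the number of set-ups in an optimal plan, as one sees by adding the two optimality inequalities. The MOQ does not share this property. In Table 1, raising $L$ from 3 to 4 increases both the inventory and the number of set-ups.

Table 1: The unique $L$-plans for $L=3$ and $L=4$, with $U\ge D$

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | Set-ups | Inventory |
|---|---|---|---|---|---|---|---|---|---|---|
| $d_j$ | 7 | 2 | 0 | 2 | 0 | 0 | 1 | 7 | | |
| $X_j$ for $L=3$ | 9 | 0 | 0 | 3 | 0 | 0 | 0 | 7 | 3 | 5 |
| $X_j$ for $L=4$ | 7 | 4 | 0 | 0 | 0 | 0 | 4 | 4 | 4 | 7 |

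Let $\nu(L)$ be the smallest number of set-ups in an $L$-plan.

**Theorem 5 (anomaly).** *Let $U\ge D$ and $0<L<L'\le D$. Then*

$$\nu(L')\le\frac{3\nu(L)-1}{2}.$$

*For every $B\ge1$ there is an instance with $U\ge D$, $\nu(3)=2B+1$ and $\nu(4)=3B+1$, so the bound is attained.*

## 7 Conclusions

For a single item with constant capacity and costs, replacing the set-up cost by the best MOQ loses a factor of $\Theta(T^{1/3})$ in the worst case. Seasonal revision gives a constant worst-case factor only if the number of seasons is proportional to $T$. The loss is bounded when capacity utilization is bounded away from zero. The ratio of expected costs is bounded when demands within the capacity come in random order.

We have not determined the exact leading constant of $R(T)$, and the constant in Theorem 4 is not optimized. We also leave open whether Theorem 5 holds with a binding capacity.

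## Appendix

**Proof of Lemma 1.** Put $e=D-(\kappa-1)U\in(0,U]$ and $Q=D-D_{\kappa-1}$. Then $Q\ge e$, so $L_0>0$.

If $\kappa=1$, produce $D\ge L_0$ in period 1. Otherwise produce $U$ in periods $1,\dots,\kappa-2$, and set $X_\kappa=\max\{e,L_0\}$ and $X_{\kappa-1}=U+e-X_\kappa$. All these lots lie in $[L_0,U]$. Since $X_\kappa\le Q$, we have $P_{\kappa-1}\ge D_{\kappa-1}$. The plan is therefore feasible for every $L\le L_0$.

If $L_0=U/2$, an $L_0$-plan has at most $2D/U\le2\kappa$ lots. If $L_0=Q$, it produces at most $L_0$ units from period $\kappa$ onwards, so it has at most $\kappa$ lots. □

**Proof of Lemma 2.** Let $\sigma_i=P_i-P_i^\circ$, so that $\sigma_T=0$. Suppose $\sigma_j\ge2L$, and let $a$ be the last production period up to $j$. Then $\sigma_i\ge2L$ for $a\le i\le j$. We postpone part of the lot $X_a$.

Let first $X_a=L$ or $X_a\ge2L$, and remove $L$ units from period $a$. Let $c>j$ be the first period with $\sigma_c\le\sigma_j-L$. Then $\sigma_i\ge L$ for $a\le i<c$. If one of the periods $j+1,\dots,c$ has no production, place the $L$ units there. Otherwise distribute them over the lots of these periods, whose spare capacity is

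$$\sum_{i=j+1}^c(U-X_i)\ge\sum_{i=j+1}^c(X_i^\circ-X_i)=\sigma_j-\sigma_c\ge L .$$

Now let $L<X_a<2L$. Let $b>j$ be the first period with $X_b<U$. It exists because $\sigma_T=0$, and $\sigma_i\ge2L$ holds for $a\le i<b$. If $X_b=0$, move the whole lot from $a$ to $b$. Otherwise move a sufficiently small positive amount.

In all cases the lot sizes remain admissible, cumulative production stays at least $P^\circ$, and the inventory decreases. This contradicts optimality.

Part a) follows by summation. For b), the production in $J$ is less than $X^\circ(J)+2L$, and it is at most $X^\circ(J)$ if $J$ ends with $T$. □

**Proof of Lemma 3.** Before the first cycle we have $P^\circ_j\le P_j^*=0$. Hence $P_j<2L$, which allows at most one lot.

Consider a cycle $s,\dots,t$. If $s+r\ge t$, the claim is trivial. Otherwise the interval $J=\{s+r+1,\dots,t\}$ satisfies

$$X^\circ(J)=P_t^\circ-P^\circ_{s+r}\le P^*_t-D_{s+r}=g_r .$$

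Apply Lemma 2b to $J$ and add the first $r+1$ periods. □

**Proof of Lemma 4.** Put $A=(12\alpha\beta H^*)^{1/3}$. If the claim fails, then $G_r>(A-\alpha r)^2/(4\beta)$ for all integers $0\le r\le A/\alpha$. Summation gives the contradiction

$$H^*>\frac1{4\beta}\int_0^{A/\alpha}(A-\alpha x)^2\,dx=\frac{A^3}{12\alpha\beta}=H^*.\qquad\square$$

**Proof of Theorem 1.** Producing in periods $1$ and $T-m+1$ gives $C^*\le2K+(m^3-m)/6\le3K$.

Let $X$ be any $L$-plan. Its stock is at least $L-1$ in each of the first $T-m$ periods. Since $T\ge zK$, for large $m$ we obtain

$$H(X)\ge(L-1)(zK-m).\tag{6}$$

If $L\ge2m$, the right-hand side exceeds $mK$ for large $m$, because $2z>1$. For $L<2m$ we will prove, uniformly in $L$, that

$$n(X)\ge m-zL-o(m).\tag{7}$$

Together, (6) and (7) give $C(X)\ge(1-o(1))mK$. The loss is then at least $(1-o(1))m/3$, which is the stated bound.

To prove (7), cut the last $m$ periods into consecutive windows of $w=\lfloor\sqrt m\rfloor$ periods, ignoring a final incomplete window. Consider a window whose smallest demand is $a\ge m^{0.9}$, and put $p=\lceil L/a\rceil=O(m^{0.1})$. Its demands lie in $[a,a+w]\subseteq[a,2a]$. Since $X^\circ=d$, Lemma 2 shows that all stocks of $X$ are below $2L\le2pa$.

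We compare $X$ with the following modification inside the window. Divide the window into a first piece of between $3p$ and $4p$ periods and further pieces of exactly $p$ periods. Produce once at the start of each piece, so that the stock is zero at its end. The last piece ends instead with the original closing stock of the window. The first lot is at least $3pa-2L\ge L$, and the others are at least $pa\ge L$. As $U=D$, the modified plan is feasible for (2). Its inventory in the window is at most

$$\tfrac12(a+w)\,w\,(p-1)+18ap^2,$$

where $16ap^2$ accounts for the first piece and $2ap^2$ for the closing stock.

Suppose $X$ has $\ell$ set-ups in the window. They divide it into at most $\ell+1$ parts, none of which has production after its first period. A part of $t$ periods carries inventory at least $at(t-1)/2$. By convexity, $X$ has inventory at least $\frac a2\big(\frac{w^2}{\ell+1}-w\big)$ in the window. The optimality of $X$ therefore yields

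$$\frac{w}{\ell+1}\le p\left(1+\frac wa+\frac{36p}{w}\right)=p\,(1+o(1)).$$

Hence $\ell\ge w\varphi(a)-o(w)$, where $\varphi(x)=1/\lceil L/x\rceil$.

The function $\varphi$ is non-decreasing and at most one. Thus $w\varphi(a)$ is at least the sum of $\varphi$ over the next $w$ smaller demands. Adding over the windows leaves out only $O(m^{0.9})$ demands, so

$$n(X)\ge\sum_{x=1}^m\varphi(x)-o(m).$$

Finally, $\varphi(x)=\sum_{i\ge L/x}\frac1{i(i+1)}$, where $i$ runs over the positive integers. Therefore

$$\sum_{x=1}^m\varphi(x)\ge\sum_{i\ge1}\frac{m-L/i}{i(i+1)}=m-\left(\frac{\pi^2}{6}-1\right)L .$$

This proves (7). □

**Proof of Theorem 2.** a) If $N=1$, the choice $L=D$ has loss one. Let $N\ge2$. The inequality of arithmetic and geometric means gives

$$(KN)^2H^*\le\tfrac4{27}(C^*)^3.\tag{8}$$

By Lemma 4 with $\alpha=KN$ and $\beta=2KT$, some $r$ satisfies

$$KNr+2\sqrt{2KTG_r}\le A:=(24K^2NTH^*)^{1/3}\le\left(\frac{32T}{9N}\right)^{1/3}C^* .$$

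Put $L=K/(2T)+\sqrt{KG_r/(2T)}$. If $L\le L_0$, Lemmas 1–3 show that $L$-plans exist and satisfy

$$C(X)\le K\big(1+N(r+3)\big)+\frac{KG_r}{L}+H^*+2LT\le4C^*+A .$$

If $L>L_0$, every $L_0$-plan costs at most $2KN+H^*+2LT\le4C^*+A$. The second bound in a) follows from $N\ge D/U=uT$.

b) By a), we may assume $2\le N\le7$, and we take $T$ large. Scale the demands, $U$ and $K$ by a common factor so that $C^*=1$. Then $K\le1$ and $H^*\le1$.

Call period $j$ *light* if $X_j^\circ\le U/2$. Since $D\le7U$, at most 13 periods are not light. The light periods thus form at most 14 maximal intervals.

*Case 1: every light interval $J$ has $X^\circ(J)\le T^{-1/2}$.* Take $L=\min\{T^{-3/4},L_0\}$. By Lemmas 1 and 2, both $n(X)$ and $H(X)$ are $O(T^{1/4})$.

*Case 2: every lot of $X^*$ is at least $T^{-1/2}/7$.* Take this value as $L$. Then $X^*$ is feasible for (2), so $H(X)\le1$. Some $r<\lceil T^{1/4}\rceil$ has $G_r\le T^{-1/4}$, and Lemma 3 gives $n(X)=O(T^{1/4})$.

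*Case 3: neither condition holds.* Then $U\ge D/7>T^{-1/2}/7$, and $X^*$ has a lot smaller than $T^{-1/2}/7$. This lot is below capacity. The stock before it is zero, since otherwise part of the preceding lot could be postponed to it. Its cycle therefore has $g_0\le T^{-1/2}$.

Let $G'_r$ be the sum of $g_r$ over the other $N-1$ cycles. Apply Lemma 4 with $\alpha=K(N-1)$ and $\beta=KT$. By (8) and $(N-1)/N^2\le1/4$, some $r$ satisfies

$$K(N-1)r+2\sqrt{KTG'_r}\le(4T/9)^{1/3}.\tag{9}$$

Take $L=T^{-3/4}+\sqrt{KG'_r/T}$. For large $T$, inequality (9) implies $L\le T^{-2/3}$, and hence $6L\le U$. We now construct a feasible solution of (2) whose inventory is at most $LT+O(T^{1/6})$.

Choose a light interval with $X^\circ(J)>T^{-1/2}$ and cut it into at most $T^{1/6}/2$ pieces of length $O(T^{5/6})$. In one piece, $X^\circ$ produces at least $2L$. Shorten this piece from the left to an interval $[a,b]$ with

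$$X^\circ([a+1,b])<2L\le X^\circ([a,b])<2L+U/2 .$$

Define a forward and a backward sequence by $P^f_0=0$, $P^{\,\mathrm{back}}_T=D$ and

$$P^f_j=\begin{cases}P^f_{j-1},&P^f_{j-1}\ge P_j^\circ,\\ \max\{P^f_{j-1}+L,\,P_j^\circ\},&\text{otherwise,}\end{cases}$$

$$P^{\,\mathrm{back}}_{j-1}=\begin{cases}P^{\,\mathrm{back}}_j,&P^{\,\mathrm{back}}_j<P^\circ_{j-1}+L,\\ \max\{P^{\,\mathrm{back}}_j-U,\,P^\circ_{j-1}\},&\text{otherwise.}\end{cases}$$

By induction, both sequences stay in $[P_j^\circ,P_j^\circ+L)$ and have increments in $\{0\}\cup[L,U]$. Let cumulative production equal $P^f_j$ for $j<a$, the constant $P^{\,\mathrm{back}}_b$ for $a\le j\le b$, and $P^{\,\mathrm{back}}_j$ for $j>b$.

The lot in period $a$ differs from $X^\circ([a,b])$ by less than $L$, so it lies between $L$ and $3L+U/2\le U$. The plan is thus feasible for (2). It exceeds $P^\circ$ by less than $3L$ on $[a,b]$ and by less than $L$ elsewhere. Every $L$-plan therefore has

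$$H(X)\le1+LT+O(LT^{5/6})=LT+O(T^{1/6}).$$

Apply Lemma 3 with parameter $0$ to the cycle of the small lot, which then contains $O(T^{1/4})$ set-ups. Apply it with parameter $r$ to the other cycles. With (9), we obtain

$$C(X)\le K(N-1)r+\frac{KG'_r}{L}+LT+O(T^{1/4})\le(4T/9)^{1/3}+O(T^{1/4}).\qquad\square$$

**Proof of Theorem 3.** a) Two set-ups per block give $C^*\le B\big(2K+2r(r-1)\big)\le3KB$. At least $B-k+1$ blocks lie within a single season. Consider such a block, with MOQ $L$. We show that every inventory-minimal plan pays at least $rK=2r^3$ in it.

If nothing is produced in its first $2r^3+1$ periods, the stock is at least one throughout the first pause, and the claim holds. So assume that these periods contain a lot. If $L\ge2$, the stock is at least one throughout the second pause, and the claim holds again.

Let $L<2$, and suppose that a period $j$ with demand 4 has no production. The last lot before $j$ lies in the block, and the stock from that lot until period $j-1$ is at least $4>2L$. Move $L$ units of this lot to $j$ if the lot is at least $2L$, and move the whole lot otherwise. This is feasible and reduces inventory, a contradiction. Hence the block contains at least $r$ set-ups.

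This proves the first bound. A block has $\tau=4r^3+r+1\le6r^3$ periods, and $u\ge1/\tau$. Therefore $r/3\ge(162u)^{-1/3}$.

b) For the lower bound, take $B=2k$ and $r=\lfloor(T/(12k))^{1/3}\rfloor$, and append periods without demand to reach length $T$. The argument of a) gives a loss of at least $r/6$. If $r=0$, the trivial bound of one suffices.

For the upper bound, if $N\ge k/2$, use Theorem 2a. Otherwise $2N+1\le k$. Make each set-up period $j$ of $X^*$ a season with MOQ $X_j^*$, and forbid production in the remaining intervals. Every inventory-minimal plan then has at most $N$ set-ups and inventory at most $H^*$. □

**Proof of Theorem 4.** The left-hand side of (5) increases from zero without bound, and the right-hand side is positive, continuous and non-increasing. So $M$ is well defined. Put $F=\sum_j\min\{1,d_j/M\}$. The numbers $M$, $F$ and $\kappa$ do not depend on the order, and $X^\circ=d$ for every order.

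Lemma 2a and (5) give $H(X)\le\frac43KF$. If $L=L_0$, then $n(X)\le2\kappa$. If $L=M/3$, count one set-up for each period with $d_j\ge M$ and apply Lemma 2b to the maximal intervals of other periods. Each such interval is followed by a period with $d_j\ge M$ or ends with $T$. This gives $n(X)\le3F$. In both cases

$$C(X)\le\max\{3KF,\,2K\kappa\}+\tfrac43KF .$$

We have $K\kappa\le C^*$ for every order. It therefore suffices to prove $\mathbb E\,C^*\ge\frac34KF$.

Mark each demand $d_j$ with probability $\min\{1,d_j/M\}$, independently of the other marks and of the order. Fix an order and its optimal plan. For $d_j>0$, let $a_j$ be the distance from $j$ back to the last set-up at or before $j$. Then

$$C^*\ge KN+\sum_{j:\,d_j>0}d_ja_j\ge\mathbb E_{\rm marks}\Big[KN+M\sum_{j\text{ marked}}a_j\Big].$$

For a marked period $j$, let $\gamma_j$ be the distance to the previous marked period, with $\gamma_j=\infty$ if there is none. Either $a_j\ge\gamma_j$, or there is a set-up after the previous marked period and at or before $j$. Set-ups of the second kind are distinct for different $j$. The bracket is thus at least $\sum_{j\text{ marked}}\min\{K,M\gamma_j\}$.

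Now let the order be random. Condition on a given demand being marked and on its position. Any other period is then marked with probability at most $F/(T-1)=M/(2K)$. So the distance $\gamma$ for this demand satisfies $\Pr(\gamma>t)\ge1-tM/(2K)$, and

$$\mathbb E\min\{K,M\gamma\}=M\int_0^{K/M}\Pr(\gamma>t)\,dt\ge\tfrac34K .$$

The expected number of marks is $F$, which completes the proof. □

**Proof of Theorem 5.** For $a\le b$, put $W(a,b)=\sum_{j:\,a<D_j\le b}(b-D_j)$. For $a\le a'\le b'\le b$ we have

$$W(a,b')+W(a',b)\le W(a,b)+W(a',b'),\tag{10}$$

because the two sides differ by $(b-b')\,|\{j:a<D_j\le a'\}|$. We use (10) to exchange parts of two solutions, a technique familiar from shortest paths with Monge weights (Aggarwal et al., 1994).

A sequence of levels $0=x_0<\dots<x_p=D$ with steps at least $L$ defines a plan: let $P_j$ be the smallest level that is at least $D_j$. Since $U\ge D$, this plan is feasible for (2). It has at most $p$ set-ups, and its inventory equals the *weight* $\sum_iW(x_{i-1},x_i)$. Conversely, the cumulative production levels of a feasible plan form a sequence whose weight is at most its inventory. Hence the levels of an $L$-plan have minimum weight, and every sequence of minimum weight defines an $L$-plan.

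Let $x$ and $y$ be the level sequences of an $L$-plan with $p=\nu(L)$ lots and of an $L'$-plan with $q=\nu(L')$ lots. We may assume $q>p$. For $c=0,\dots,q-p$, let $i(c)$ be the smallest $i\ge1$ with $y_{i+c}\le x_i$. Then $i(c)\le p$, the function $i(c)$ is non-decreasing, and

$$x_{i-1}\le y_{i+c-1}<y_{i+c}\le x_i\qquad\text{for }i=i(c).\tag{11}$$

Suppose that $i=i(c)$ and $h=i(c+1)$ satisfy $h\le i+1$. Form the sequences

$$x'=(x_0,\dots,x_{i-1},\;y_{i+c},\dots,y_{h+c},\;x_h,\dots,x_p),$$

$$y'=(y_0,\dots,y_{i+c-1},\;x_i,\dots,x_{h-1},\;y_{h+c+1},\dots,y_q).$$

The middle part of $y'$ has at most one element, so no step is copied from $x$. By (11), every newly formed step contains a step of $y$. Thus $x'$ has steps at least $L$, and $y'$ has steps at least $L'$.

Two applications of (10), one at each junction, show that the total weight of $x'$ and $y'$ is at most that of $x$ and $y$. If $h=i$, the second application uses the intermediate step from $y_{i+c-1}$ to $x_i$. Since $x$ has minimum weight, $y'$ has minimum weight for $L'$. But $y'$ has only $q-1$ steps, which contradicts the definition of $q$.

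Hence $i(c+1)\ge i(c)+2$ for all $c<q-p$. It follows that $p\ge1+2(q-p)$, which is the stated bound.

For equality, repeat the demands $(7,2,0,2,0,0,1)$ a total of $B$ times and append a demand of 7. Measured from the cumulative demand of its first period, a block has cumulative demands $0,2,2,4,4,4,5$. If the level that covers $0$ is at least 4, the inventory of the block is at least 8. Otherwise, list the ways in which the values $0,2,4,5$ can share levels, and take the lowest admissible levels for each.

- For $L=3$, the candidates are $(0,3,6)$, $(0,4,7)$, $(0,5)$ and $(2,5)$, with inventories 9, 6, 9 and 5.
- For $L=4$, the candidates are $(0,4,8)$, $(0,5)$ and $(2,6)$, with inventories 7, 9 and 9.

The first value of the next block is 12 on this scale, as is the final level after the last block. The unique best choice can therefore be made in all blocks at once. Together with the final lot, this gives $\nu(3)=2B+1$ and $\nu(4)=3B+1$. □
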